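# The Price of Mobility: Sharp Slowdown Exponents for Hierarchical Federated Learning in Vehicular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** By comparing two convergence upper bounds, Chen et al. concluded that vehicle mobility accelerates hierarchical federated learning (HFL) when the data differ between edge servers. We compare the actual rates of the mobile and static runs on the same problem, for smooth convex losses with a common minimizer. Let $\tau_e$ be the number of edge aggregations per cloud aggregation, and fix the local period. Mobility can accelerate training by a factor of order $\tau_e$ and no more, but it can also slow training polynomially. The worst slowdown over all trajectories is $\Theta(\tau_e^{1/3})$ for quadratic losses and $\Theta(\tau_e^{(3-\sqrt5)/2})$ for convex losses. The quadratic example has three model parameters and uses a ring road. Lowering the learning rate does not improve either exponent. In contrast, on quadratic losses, lazy reversible Markov mobility costs at most a factor of two, and its mean-square rate is monotone in the vehicle speed up to the same factor.

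**Index Terms:** Hierarchical federated learning, mobility, lower bounds, heterogeneous data.

## I. Introduction

HFL places edge servers between the devices and the cloud, so that most model aggregation uses short links [2]. In a vehicular network, the devices change edge servers during training and carry their data and models with them. Chen, Yan, Sun, Zhou, Gündüz and Niu [1] analyze this process through a *mobility factor*, the normalized difference between a static and a mobile upper bound. For edge non-i.i.d. data, they conclude that mobility helps and that, on a ring, faster vehicles help more.

A difference between upper bounds does not determine which run is faster. The natural strengthening of [1] is a guarantee that, on each edge non-i.i.d. problem, the mobile run converges at least as fast as the static one. This paper determines how much of that guarantee is true when the losses have a common minimizer, as they do for models that can fit all the training data.

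Put $\kappa=(3-\sqrt5)/2\approx0.382$, the inverse square of the golden ratio. The contributions are as follows.

- We construct traffic that slows training by a factor $\Omega(\tau_e^{1/3})$ on quadratic losses and $\Omega(\tau_e^{\kappa})$ on convex losses. The mobility factor of [1] is nonnegative on these examples.
- We prove that no trajectory does worse, whatever the dimension, the condition number and the size of the network. The quadratic bounds match up to an absolute constant. The convex bounds match up to a logarithm of the local period.
- We show that the largest speedup has order $\tau_e$. For quadratic losses, we also prove both conclusions of [1] up to a factor of two under lazy reversible Markov mobility, with any finite number of vehicles.

Section II reviews earlier work, and Section III gives the model. Section IV states the bounds, Section V constructs the slow traffic, and Section VI concludes. The longer proofs are in the appendices.

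## II. Related Work

Feng et al. [3] find that mobility harms HFL when vehicles that change servers lose their updates. In [1], and here, every update is delivered. The survey [4] contrasts these two findings. Benefits of mobility have also been established for decentralized learning [5] and gossip averaging [6].

Convergence bounds are known for hierarchical SGD with random groups [7], for changing communication graphs [8], and in terms of the full spectrum of a fixed graph [9]. Sharp bounds for federated averaging appear in [10] and, with a common minimizer, in [11]. These results bound the error over a class of problems. To our knowledge, the worst ratio between mobile and static rates on a single problem has not been determined before.

Several tools used below are known. Local training has been described through surrogate losses and proximal maps [12], [13]. Many small projections can rotate a vector while nearly preserving its norm. This Zeno effect underlies divergent products of projections [14] and of conditional expectations [15], and it is the idea behind our examples. Those papers concern infinite products, and the displacement bounds of [16] depend on the geometry of the subspaces. We need the exact dependence on the number of steps, uniformly over problems. The Markov result uses the second-moment operator of jump linear systems [17] and is related to Karlin's reduction principle (see [18]).

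## III. HFL in Vehicular Networks

### A. Training Procedure

We study the algorithm Mob-HierFAVG of [1] with full local gradients, as in the proofs of that paper. Vehicle $m\in\{1,\dots,M\}$ has a loss $f_m:\mathbb R^d\to\mathbb R$ and a weight $\alpha_m>0$, with $\sum_m\alpha_m=1$.

In an *edge epoch*, vehicle $m$ takes $\tau_l$ gradient steps of size $\eta$. We denote this map by $\mathcal T_m$. Each edge server then replaces the models of the vehicles it now covers by their weighted average. A server that covers no vehicle does nothing. A *cloud epoch* consists of $\tau_e$ edge epochs followed by a global weighted average.

Stack the models as $X=(x_1,\dots,x_M)$, with inner product $\langle X,Y\rangle=\sum_m\alpha_m\langle x_m,y_m\rangle$, and write $\mathbf 1w=(w,\dots,w)$. Edge aggregation is an orthogonal projection $\Pi_t$ that fixes every $\mathbf 1w$. One cloud epoch is the map $w\mapsto\Phi(w)$ given by

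$$
X_0=\mathbf 1w,\qquad Y_t=\mathcal TX_{t-1},\qquad X_t=\Pi_tY_t,\qquad \Phi(w)=\sum_m\alpha_m(X_{\tau_e})_m. \tag{1}
$$

The cloud model after $K$ cloud epochs is $w^{(K)}$.

### B. Data Distribution

The following assumptions hold throughout.

**Assumption 1.** Each $f_m$ is convex and $\beta$-smooth with minimum value $0$, and $0<\eta\le1/\beta$. The set $W^*$ of common minimizers is nonempty and is not all of $\mathbb R^d$.

**Assumption 2 (edge non-i.i.d.).** Vehicles that start at the same edge server have the same loss.

### C. Mobility Model

A *trajectory* is any sequence of assignments of vehicles to edge servers. If no vehicle moves, Assumption 2 makes every edge aggregation trivial, and the cloud map is

$$
\Phi_0(w)=\sum_m\alpha_m\mathcal T_m^{\tau_e}w.
$$

Under *lazy reversible Markov mobility*, vehicles move independently with transition matrix $Q_v=(1-v)I+vR$. Here $0<v\le1/2$, and $R$ is reversible with respect to a positive distribution $\pi$. The ring model of [1] with sojourn probability $p_s\in[1/2,1)$ is of this form, with $v=1-p_s$.

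## IV. Convergence Analysis

### A. Convergence under Arbitrary Trajectories

**Definition 1.** The *gap* of a cloud map $\Phi$ is

$$
g(\Phi)=\inf_{w\notin W^*}\left(1-\frac{\operatorname{dist}(\Phi(w),W^*)}{\operatorname{dist}(w,W^*)}\right).
$$

We write $g=g(\Phi)$ for the mobile run and $g_0=g(\Phi_0)$ for the static run.

The gap is the fraction of the distance to the solution that one cloud epoch is sure to remove. Let $\Lambda=1+\ln\tau_l$.

**Theorem 1.** For every trajectory and every cloud epoch,

$$
g\ge\frac{g_0}{88\,\Lambda\,\tau_e^{\kappa}}.
$$

If the losses are quadratic, then $g\ge g_0/(12\,\tau_e^{1/3})$.

*Proof.* See Appendix A. ∎

Both exponents are attained.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\eta=1/\beta$, let $\tau_l\ge1$, and let $\tau_e$ be sufficiently large. In each case below, there are a problem with $W^*=\{0\}$, a unit vector $w^{(0)}$, and a trajectory such that

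$$
g_0\ge\frac1{250},\qquad\text{while the mobile run has}\qquad \|w^{(K)}\|\ge1-CK\tau_e^{-\chi}\quad\text{for all }K.
$$

1. The losses are quadratic, $\chi=1/3$, $d=3$, and $O(\sqrt{\tau_e})$ edge servers form a ring.
2. The losses are convex, $\chi=\kappa$, $d=O(\log\log\tau_e)$, and the edge servers form a torus.

The trajectory repeats in every cloud epoch, and vehicles move only between adjacent servers. In case 1, we also have $\|w^{(K)}\|\ge(1-C\tau_e^{-1/3})^K$.

*Proof.* See Section V. ∎

Thus the static run halves its error in a constant number of cloud epochs, whereas the mobile run needs $\Omega(\tau_e^\chi)$.

The mobility factor does not detect this slowdown. In the notation of [1, Definition 1], Assumption 2 gives $\delta=\Delta^{[0]}$, so

$$
\gamma_k=\frac\eta{\tau_e}\sum_{j<\tau_e}j\big(\Delta^{[0]}-\Delta^{[(k-1)\tau_e+j]}\big).
$$

Take the smallest valid gradient-difference constants on the unit ball, which contains all our iterates. The triangle inequality gives $\Delta^{[j]}\le\delta$. Hence $\gamma_k\ge0$ on every trajectory.

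Nor can the slowdown be avoided by retuning the mobile run.

**Corollary 1.** For each of the two loss classes and all large $\tau_e$, there are a problem and a single trajectory for which $g_0(1/\beta)>0$ and

$$
\sup_{0<\eta\le1/\beta}g(\eta)\le C\tau_e^{-\chi}\,g_0(1/\beta).
$$

Here the argument of each gap is the learning rate, and $C$ is an absolute constant.

*Proof.* See Section V. ∎

The possible gain from mobility is also limited.

**Proposition 1.** Every trajectory satisfies $g\le16\Lambda^2\tau_eg_0$. For quadratic losses, $g\le16\tau_eg_0$, and $g/g_0$ can be arbitrarily close to $\tau_e$.

*Proof.* See Appendix B. ∎

### B. Conditions That Prevent a Large Slowdown

For quadratic losses under Markov mobility, define the mean-square convergence factor

$$
\varrho(v)=\lim_{K\to\infty}\Big(\sup\ \mathbb E\operatorname{dist}^2(w^{(K)},W^*)\Big)^{1/K}.
$$

The supremum is over initial positions and over initial models at distance one from $W^*$. The corresponding factor for the static run is $\varrho_0=(1-g_0)^2$.

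**Theorem 3.** Let the losses be quadratic.

1. If their Hessians commute, then $g\ge g_0$ for every trajectory.
2. For arbitrary Hessians and lazy reversible Markov mobility with $0<v\le v'\le1/2$,
$$
1-\varrho(v)\ge\tfrac12(1-\varrho_0),\qquad 1-\varrho(v')\ge\tfrac12\big(1-\varrho(v)\big).
$$

*Proof.* See Appendix C. ∎

On a ring, lazy random walks therefore lose at most a factor of two, while deterministic traffic can lose a factor of order $\tau_e^{1/3}$.

## V. Construction of Slow Traffic

Half of the vehicles, the *residents*, never move. The others, the *commuters*, have zero loss and only carry models. They drive out, park for most of the cloud epoch, and drive back.

The outward trip steers each resident's model close to a minimizer of its own loss, with almost no decrease in norm. Local training then has almost no effect while the commuters are parked. The return trip undoes the steering, so the cloud averages models that are all close to the initial one.

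Below, $\lesssim$ and $\asymp$ hide absolute constants.

### A. Settings

Take $L\ge1$, positive integers $t_1,\dots,t_L$, and positive radii $r_0,\dots,r_L$ such that

$$
r_L=\tfrac12,\qquad 4\le r_k/r_{k-1}\le t_k/32\quad(k\ge1),\qquad t_k\ge2t_{k-1}\quad(k\ge2). \tag{2}
$$

*1) Geometry.* Let $a_0,a_1,a_1',\dots,a_L,a_L'$ be an orthonormal basis of $\mathbb R^{2L+1}$. The matrices $J_k=a_k'a_k^\top-a_ka_k'^\top$ generate commuting plane rotations. Define the orthonormal vectors

$$
b_0=a_1,\qquad b_k=(a_k'+a_{k+1})/\sqrt2\quad(1\le k<L),\qquad b_L=a_L',
$$

and put $c_k=\langle a_k,b_{k-1}\rangle\langle a_k',b_k\rangle\in[\frac12,1]$.

We choose angles $\varphi_k\in[r_k/2,r_k]$ recursively, starting from $\varphi_0=r_0$. Given $\varphi_{k-1}$, define for integers $N\ge4$

$$
\omega(N)=\arcsin\big(\tfrac12c_k\sin\varphi_{k-1}\sin(2\pi/N)\big).
$$

Then $t_k\omega(4)\ge t_kr_{k-1}/16>r_k$ and $\omega(N)\to0$. Also $\omega(N+1)\ge\frac45\cdot\frac2\pi\,\omega(N)\ge\omega(N)/2$. Let $N_k$ be the least $N$ with $t_k\omega(N)\le r_k$, and set

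$$
\omega_k=\omega(N_k),\qquad\varphi_k=t_k\omega_k,\qquad\theta_k=2\pi/N_k,\qquad s_k=\theta_k\varphi_k.
$$

This gives $\varphi_k\in[r_k/2,r_k]$ and

$$
\theta_k\asymp\frac{r_k}{r_{k-1}t_k},\qquad \omega_k\le s_k\lesssim\frac{r_k^2}{r_{k-1}t_k}. \tag{3}
$$

Let $q_{-1}=a_0$ and $q_k=\cos\varphi_k\,q_{k-1}+\sin\varphi_k\,b_k$ for $0\le k\le L$. The subspaces

$$
Z_k=\operatorname{span}(q_{k-1},b_k,\dots,b_L),\qquad1\le k\le L+1,
$$

decrease to the line $Z_{L+1}=\mathbb Rq_L$.

*2) Losses.* Put $\sigma_k=16s_k$. Define $H=+\infty$ outside $Z_1$, and

$$
H(z)=\sum_{k=2}^L2\sigma_k\operatorname{dist}(z,Z_k)+\frac{\operatorname{dist}^2(z,Z_{L+1})}{\tau_e}\qquad(z\in Z_1).
$$

Let $\psi(x)=\min_z\{H(z)+\|z-x\|^2\}$. This Moreau envelope of a proper closed convex function is convex and $2$-smooth [20, Ch. 12]. It satisfies $0\le\psi\le H$, and it is quadratic when $L=1$. Keeping one part of $H$ at a time gives, for $1\le k\le L$,

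$$
\psi\ge\operatorname{dist}^2(\cdot,Z_1),\qquad
\psi\ge2\sigma_k\operatorname{dist}(\cdot,Z_k)-\sigma_k^2,\qquad
\psi\ge\frac{\operatorname{dist}^2(\cdot,Z_{L+1})}{\tau_e+1}. \tag{4}
$$

The edge servers form the torus $\prod_k\mathbb Z_{2N_k}$, with unit steps $e_1,\dots,e_L$. For each $i\in\prod_k\mathbb Z_{N_k}$, let $R_i=\exp(\sum_ki_k\theta_kJ_k)$. Place a resident with loss $\frac\beta{2\tau_l}\psi(R_i^{-1}x)$ at server $2i$. Place a commuter with zero loss at server $2i+e_1$, its home. All weights are equal, and Assumptions 1 and 2 hold.

*3) Traffic.* Fix an integer $1\le n\le\tau_e/(13t_L)$. All commuters make the same moves. A cloud epoch consists of the following phases.

- **Start.** The commuter waits at home and steps to server $2i$ in the last edge epoch of the phase.
- **Outward trip.** For $k=1,\dots,L$, there are $t_k$ *driving phases of stage $k$*. In each, the commuter steps by $-e_k$ in the first edge epoch and again in the last, reaching the next resident.
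- **Parking.** The commuter steps to an adjacent server and returns in the last edge epoch of the phase. If the phase lasts only one edge epoch, it stays where it is.
- **Return trip.** For $k=L,\dots,1$, there are $t_k$ driving phases of stage $k$ in the direction $+e_k$.
- **End.** The commuter steps home and waits.

Every phase except parking lasts $2n$ edge epochs. These phases take at most $12nt_L<\tau_e$ edge epochs in total, and parking takes the rest. Two vehicles share a server only at the end of a phase.

### B. Performance

**Proposition 2.** This problem has $W^*=\{0\}$, and $g_0\ge1/250$ at $\eta=1/\beta$. If $\frac1{2n}<\eta\beta\le\frac1n$ and $0<\rho\le1$, then $\Phi(\rho a_0)=\rho'a_0$, where $|\rho'|\le\rho$ and

$$
\rho-\rho'\lesssim\mathcal E:=r_0^2+\sum_{k=1}^L\frac{r_k^4}{r_{k-1}^2t_k}+\sum_{k=2}^L\frac{r_k^2t_{k-1}}{t_k}+\frac{t_L}{\tau_e}. \tag{5}
$$

*Proof.* See Appendix D. ∎

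*Proof of Theorem 2.* Take $n=1$ and $w^{(0)}=a_0$. By iterating (5), it suffices to find parameters with $\mathcal E\lesssim\tau_e^{-\chi}$.

For case 1, take $L=1$, $t_1=\lceil\tau_e^{2/3}\rceil$ and $r_0=\tau_e^{-1/6}$. For large $\tau_e$, condition (2) holds and $\mathcal E\lesssim\tau_e^{-1/3}$. By (3), $N_1\asymp\sqrt{\tau_e}$. The map $\Phi$ is linear with eigenvector $a_0$, which gives the geometric bound.

For case 2, put $a=1-\kappa$, so that $a^2=\kappa$ and $a\kappa=2a-1$. Fix a large absolute constant $t_*$. Starting from $\lceil\tau_e^a\rceil$, apply $t\mapsto\lceil t^\kappa\rceil$ until the value is at most $t_*$. Label the values $t_L,\dots,t_1,t_0$ in this order, so that $L=O(\log\log\tau_e)$. Set

$$
\varepsilon=t_L^{-a}\le\tau_e^{-\kappa},\qquad r_k^2=\tfrac14\,2^{k-L}\varepsilon\,t_k^a\quad(0\le k\le L).
$$

For $k\ge1$, we have $t_k>t_*$ and $t_k^\kappa\le t_{k-1}\le2t_k^\kappa$. Hence $r_k/r_{k-1}\asymp t_k^{\kappa/2}$, and (2) holds if $t_*$ is large enough. Moreover,

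$$
\frac{r_k^4}{r_{k-1}^2t_k}\le2^{k-L}\varepsilon\,t_k^{2a-1-a\kappa}=2^{k-L}\varepsilon,\qquad
\frac{r_k^2t_{k-1}}{t_k}\le2^{k-L}\varepsilon\,t_k^{a+\kappa-1}=2^{k-L}\varepsilon.
$$

Finally, $r_0^2\le t_*\varepsilon$ and $t_L/\tau_e\le2\tau_e^{-\kappa}$. Summing gives $\mathcal E\lesssim\tau_e^{-\kappa}$. ∎

*Proof of Corollary 1.* Keep these parameters. Let $n_*$ be the largest power of two not exceeding $\tau_e/(13t_L)$, so that $1/n_*\lesssim\tau_e^{-\chi}$. Take one copy of the construction for each $n=1,2,4,\dots,n_*$. Add two single-vehicle fleets with scalar losses $\beta x^2/(2\tau_l\tau_e)$ and $\beta x^2/2$. The last fleet makes $\beta$ the exact smoothness constant.

Let $B$ be the number of fleets. Give each fleet its own servers, its own block of coordinates, and total weight $1/B$. If $\Phi^{(b)}$ is the cloud map of fleet $b$ alone, the combined cloud map is

$$
(1-1/B)I+(1/B)\textstyle\bigoplus_b\Phi^{(b)}.
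$$

At $\eta=1/\beta$, each fleet has static gap at least $1/250$. Hence $g_0(1/\beta)\ge1/(250B)$.

If $\eta\beta>1/(2n_*)$, apply Proposition 2 in the block with $\frac1{2n}<\eta\beta\le\frac1n$. Otherwise, the first scalar fleet multiplies its coordinate by $(1-\eta\beta/(\tau_l\tau_e))^{\tau_l\tau_e}\ge1-\eta\beta$. In both cases, $g(\eta)\lesssim\tau_e^{-\chi}/B$. ∎

## VI. Conclusion

For edge non-i.i.d. data with a common minimizer and a fixed local period, the ratio $g/g_0$ ranges from order $\tau_e^{-\kappa}$ to order $\tau_e$. For quadratic losses, the lower end is $\tau_e^{-1/3}$. The conclusion of [1] therefore cannot be extended to all trajectories, even up to a constant factor. It does hold up to a factor of two for quadratic losses under lazy reversible mobility.

The examples use designed traffic and growing networks, so they make no claim about typical roads. The convex example establishes the cost of halving the initial error, while the quadratic example is slow at every scale. Stochastic gradients and the convex analogue of Theorem 3 are not treated here.

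## Appendix A: Proof of Theorem 1

Put $h_m=2\eta\tau_lf_m$ and $h(X)=\sum_m\alpha_mh_m(x_m)$. The first inequality below is the standard gradient descent estimate.

**Lemma 1.** Suppose $0\in W^*$. For $y=\mathcal T_m^\ell x$ and any $z$,

$$
\|y-z\|^2\le\|x-z\|^2+\ell\big(h_m(z)-h_m(y)\big). \tag{6}
$$

For $\ell=1$, also

$$
\|x-y\|^2\le\Lambda\big(\|x\|^2-\|y\|^2\big). \tag{7}
$$

*Proof.* Write $f=f_m$ and $x^+=x-\eta\nabla f(x)$. Smoothness and convexity give

$$
f(x^+)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2\le f(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2\eta}.
$$

Summing over the steps, along which $f$ does not increase, proves (6).

A convex $\beta$-smooth function with minimum $f(0)=0$ satisfies $f(x)\le\langle\nabla f(x),x\rangle-\|\nabla f(x)\|^2/(2\beta)$ [19, Theorem 2.1.5]. Thus $2\eta f(x)\le\|x\|^2-\|x^+\|^2$. The display above also gives $\|x-x^+\|^2\le2\eta(f(x)-f(x^+))$. For the iterates $x=x^0,\dots,x^{\tau_l}=y$, summation by parts yields

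$$
\sum_{i=1}^{\tau_l}i\|x^i-x^{i-1}\|^2\le2\eta\sum_{i=0}^{\tau_l-1}f(x^i)\le\|x\|^2-\|y\|^2.
$$

Now (7) follows from Cauchy–Schwarz and $\sum_{i\le\tau_l}1/i\le\Lambda$. ∎

Fix $w\notin W^*$, and translate so that its nearest point in $W^*$ is $0$. The same point is nearest to every positive multiple $u$ of $w$, and $W^*\subseteq\{x:\langle x,u\rangle\le0\}$. Consequently, every cloud map $\Psi$ satisfies

$$
\|u\|^2-\langle u,\Psi(u)\rangle\ge g(\Psi)\|u\|^2. \tag{8}
$$

For the run (1), define

$$
U_t=X_{t-1}-Y_t,\qquad D_t=\|X_{t-1}\|^2-\|Y_t\|^2,\qquad E=\|X_0\|^2-\|X_{\tau_e}\|^2.
$$

Aggregation does not increase the norm, so $\sum_tD_t\le E$ and $\|\Phi(w)\|^2\le\|w\|^2-E$. Therefore

$$
1-\frac{\operatorname{dist}(\Phi(w),W^*)}{\|w\|}\ge\frac E{2\|w\|^2}. \tag{9}
$$

Lemma 1 gives, for every stack $Z$,

$$
h(Y_t)\le D_t,\qquad\|U_t\|^2\le\Lambda D_t,\qquad2\langle Z,U_t\rangle\le D_t+h(Z). \tag{10}
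$$

Aggregation also preserves the mean, so

$$
\langle X_0,X_0-X_t\rangle=\langle X_0,X_0-Y_t\rangle=\sum_{i\le t}\langle X_0,U_i\rangle. \tag{11}
$$

*1) Quadratic losses.* Here $\mathcal T$ is a self-adjoint operator $A$ with $0\preceq A\preceq I$. Write $|X|^2=\langle X,(I-A)X\rangle$. Since $I-A\preceq I-A^2$, we have $|X_t|^2\le D_{t+1}$. By $\|X_t\|\le\|X_0\|$, (11) and Cauchy–Schwarz,

$$
\|X_t-X_0\|^2\le2\sum_{i<t}\langle X_0,(I-A)X_i\rangle\le2|X_0|\sum_{i<t}|X_i|\le2E\sqrt t.
$$

Some $t$ with $0\le t<\lceil\tau_e^{2/3}\rceil$ has $|X_t|^2\le E\tau_e^{-2/3}$. The operator $I-A^{\tau_e}$ is positive semidefinite and is bounded above by both $I$ and $\tau_e(I-A)$. Using (8) and the triangle inequality for its seminorm,

$$
\sqrt{g_0}\,\|w\|\le\langle X_0,(I-A^{\tau_e})X_0\rangle^{1/2}\le\|X_0-X_t\|+\sqrt{\tau_e}\,|X_t|\le(\sqrt2+1)\tau_e^{1/6}\sqrt E.
$$

Since $2(\sqrt2+1)^2<12$, (9) proves the quadratic bound.

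*2) Convex losses.* We compare both runs with

$$
G(\lambda)=\min_Z\{\|Z-X_0\|^2+\lambda h(Z)\}.
$$

**Lemma 2.** $G(\tau_e)\ge g_0\|w\|^2/2$.

*Proof.* Let $V=X_0/2$ and $U=V-\mathcal T^{\tau_e}V$. By (8), $\langle U,V\rangle\ge g_0\|w\|^2/4$. By (6), $\|U\|^2+2\langle U,Z-V\rangle\le\tau_eh(Z)$ for every $Z$. Substituting $Z-V=V+(Z-X_0)$ gives

$$
2\langle U,V\rangle\le\tau_eh(Z)-\|U\|^2-2\langle U,Z-X_0\rangle\le\tau_eh(Z)+\|Z-X_0\|^2.
$$

Minimize over $Z$. ∎

**Lemma 3.** $G(\tau_e)\le22\Lambda E\tau_e^\kappa$.

*Proof.* For any $Z$ and $\lambda>0$, (10) and (11) give

$$
\begin{aligned}
\|Y_t-X_0\|^2&=2\langle X_0,X_0-Y_t\rangle-\big(\|X_0\|^2-\|Y_t\|^2\big)\\
&\le\sum_{i\le t}\big(2\langle X_0,U_i\rangle-D_i\big)\\
&\le t\,h(Z)+2\|X_0-Z\|\sqrt{t\Lambda E}\\
&\le\frac t\lambda\big(\lambda h(Z)+\|X_0-Z\|^2\big)+\lambda\Lambda E.
\end{aligned}
$$

For each integer $1\le n\le\tau_e$, some $t\le n$ has $h(Y_t)\le E/n$. Minimize over $Z$ above, and use this $Y_t$ in the definition of $G(\mu)$. We obtain the recursion

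$$
G(\mu)\le\frac n\lambda G(\lambda)+\Lambda E\Big(\lambda+\frac\mu n\Big). \tag{12}
$$

Using $Y_1$ and (10) instead gives $G(\mu)\le\Lambda E(1+\mu)$. This settles the case $E=0$. For $E>0$, it shows that

$$
C_*=\sup_{1\le\mu\le\tau_e}\frac{G(\mu)}{\Lambda E\mu^\kappa}
$$

is finite, and that the ratio is at most $11$ when $\mu\le10\mu^\kappa$.

For the remaining $\mu$, apply (12) with $\lambda=10\mu^\kappa\in[1,\tau_e]$ and $n=\lceil\mu^{1-\kappa}\rceil$:

$$
\frac{G(\mu)}{\Lambda E}\le2\cdot10^{\kappa-1}C_*\,\mu^{(1-\kappa)^2}+11\mu^\kappa\le\Big(\frac{C_*}2+11\Big)\mu^\kappa.
$$

The last step uses $(1-\kappa)^2=\kappa$ and $10^{\kappa-1}<1/4$. Hence $C_*\le C_*/2+11$, so $C_*\le22$. ∎

Lemmas 2 and 3 together with (9) prove the convex bound. ∎

## Appendix B: Proof of Proposition 1

Fix $w$ and translate as in Appendix A. Put $Z=\mathcal T\mathbf 1w$ and $D=\|w\|^2-\|Z\|^2$. By Lemma 1, $h(Z)\le D$ and $\|\mathbf 1w-Z\|^2\le\Lambda D$. By (9), the static run from $w$ removes at least a fraction $D/(2\|w\|^2)$ of the distance to $W^*$.

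Start the mobile run from $w/4$, and define $U_t,D_t,E$ for that run. Let $P=\sum_t\langle X_0,U_t\rangle$. By (8) and (11), $P\ge g\|w\|^2/16$. Also $2P-E=\|X_{\tau_e}-X_0\|^2\ge0$. From (10),

$$
8P=2\sum_t\langle\mathbf 1w,U_t\rangle\le E+\tau_eD+2\Lambda\sqrt{\tau_eDE}\le2E+2\Lambda^2\tau_eD\le4P+2\Lambda^2\tau_eD.
$$

Thus $g\le16\Lambda^2\tau_e\cdot D/(2\|w\|^2)$. Taking the infimum over $w$ proves the first claim. For quadratic losses, $(I-A)^2\preceq I-A^2$, so (7) holds with $1$ in place of $\Lambda$.

For sharpness, take $\eta=1/\beta$ and two servers with two equally weighted vehicles each. The losses at the two servers are $\frac\beta2\langle u_\pm,w\rangle^2$, where $u_\pm=(\sin\varphi,\pm\cos\varphi)$. Then $\Phi_0=\operatorname{diag}(\cos^2\varphi,\sin^2\varphi)$. If the servers exchange one vehicle each in the first edge epoch, then $\Phi=\Phi_0^{\tau_e}$. For small $\varphi$, the ratio $g/g_0$ equals $(1-\cos^{2\tau_e}\varphi)/\sin^2\varphi$, which tends to $\tau_e$ as $\varphi\to0$. ∎

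## Appendix C: Proof of Theorem 3

After translating and removing the common kernel of the Hessians, we may assume $W^*=\{0\}$.

*Part 1.* Work in one coordinate of a common eigenbasis, where $\mathcal T_m$ multiplies by some $z_m\in[0,1]$. Start from $X_0=\mathbf 1$. Each $\Pi_t$ is a conditional expectation, so it contracts every $L^p(\alpha)$ norm with $p\ge1$. By induction, Hölder's inequality gives $\|X_t\|_{\tau_e/t}\le\|z\|_{\tau_e}^t$. At $t=\tau_e$, this bounds the modulus of the mobile multiplier by the static multiplier $\sum_m\alpha_mz_m^{\tau_e}$.

*Part 2.* Let $\mathbb V$ be the space of stacked models. Consider functions $F$ from vehicle configurations $\zeta$ to $\mathbb V\otimes\mathbb V$, with the $L^2(\pi^{\otimes M})$ inner product. Define four self-adjoint operators on this space:

- $\mathcal A=A\otimes A$, where $A=\mathcal T$;
- $\mathcal Q_v=Q_v^{\otimes M}$, acting on the configuration variable;
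- the projection $(\mathcal PF)(\zeta)=(\Pi_\zeta\otimes\Pi_\zeta)F(\zeta)$, where $\Pi_\zeta$ is edge aggregation in configuration $\zeta$;
- the projection $\mathcal C$ that applies cloud averaging to both tensor factors.

The eigenvalues of $Q_v$ lie in $[0,1]$ and do not increase with $v$, and its eigenvectors do not depend on $v$. Since $\mathcal A$ and $\mathcal Q_v$ act on different variables,

$$
0\preceq\mathcal A\mathcal Q_{v'}\preceq\mathcal A\mathcal Q_v\preceq\mathcal A\preceq I. \tag{13}
$$

Put $\mathcal W_v=\mathcal P\mathcal A\mathcal Q_v\mathcal P$. Because $\mathcal C\mathcal P=\mathcal C$, the operator

$$
\mathcal L_v=\mathcal C(\mathcal A\mathcal Q_v\mathcal P)^{\tau_e}\mathcal C=\mathcal C\mathcal W_v^{\tau_e}\mathcal C
$$

is positive semidefinite. For two runs on the same random trajectory, started from $w$ and $u$, the Markov property gives

$$
\big\langle(\mathcal L_v^KF)(\zeta),\mathbf 1w\otimes\mathbf 1u\big\rangle=\mathbb E_\zeta\big\langle F(\zeta_{K\tau_e}),\mathbf 1w^{(K)}\otimes\mathbf 1u^{(K)}\big\rangle.
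$$

Hence $\|\mathcal L_v^K\|$ and $\sup\mathbb E\|w^{(K)}\|^2$ agree up to factors independent of $K$. One direction follows from Cauchy–Schwarz, and the other from taking $F$ to be the identity tensor. It follows that $\varrho(v)=\|\mathcal L_v\|$.

For $F$ in the range of $\mathcal C$, set

$$
\Gamma_v(F)=\min_{F'=\mathcal PF'}\big\{\|F-F'\|^2+\tau_e\langle F',(I-\mathcal A\mathcal Q_v)F'\rangle\big\}.
$$

Diagonalize $I-\mathcal W_v$ on the range of $\mathcal P$. An eigenvalue $s\in[0,1]$ enters $\Gamma_v$ with weight $\tau_es/(1+\tau_es)$, and

$$
\frac{\tau_es}{1+\tau_es}\le1-(1-s)^{\tau_e}\le\frac{2\tau_es}{1+\tau_es}.
$$

Therefore $\Gamma_v(F)\le\langle F,(I-\mathcal L_v)F\rangle\le2\Gamma_v(F)$. By (13), $\Gamma_{v'}\ge\Gamma_v$. Minimizing over unit $F$ proves the comparison of speeds.

Finally, dropping the constraint on $F'$ and replacing $\mathcal Q_v$ by $I$ can only decrease $\Gamma_v$. The same scalar inequality then gives

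$$
\Gamma_v(F)\ge\tfrac12\langle F,(I-\mathcal A^{\tau_e})F\rangle\ge\tfrac12(1-\varrho_0)\|F\|^2,
$$

because $\mathcal C\mathcal A^{\tau_e}\mathcal C$ acts as $\Phi_0\otimes\Phi_0$, whose norm is $\varrho_0$. ∎

## Appendix D: Proof of Proposition 2

Put $\nu=\eta\beta$. Suppose the resident with $R_i=I$ trains alone for $\ell$ edge epochs and moves from $x$ to $y$. With $\lambda=\ell\nu$, inequality (6) reads

$$
2\langle z,x-y\rangle+\lambda\psi(y)\le\|x\|^2-\|y\|^2+\lambda\psi(z). \tag{14}
$$

Each of its $\ell\tau_l$ steps is a gradient step on $\psi$ of size $\eta'=\nu/(2\tau_l)\le1/2$. Cocoercivity gives $\langle\nabla\psi(x),x\rangle\ge\|\nabla\psi(x)\|^2/2$. Hence one step satisfies $\|x-x^+\|^2\le2\eta'(\|x\|^2-\|x^+\|^2)$. By Cauchy–Schwarz,

$$
\|x-y\|^2\le\lambda\big(\|x\|^2-\|y\|^2\big). \tag{15}
$$

*1) The static run.* Let $\nu=1$. Write $\bar w=\Phi_0(w)$, let $y_i$ be the final model of resident $i$, and let $\mathbb E_i$ denote the uniform average over $i$. By (4) and (14) with $z=0$,

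$$
\|w\|^2-\|y_i\|^2\ge\tfrac12\operatorname{dist}^2(y_i,R_iZ_{L+1}).
$$

Cloud averaging removes the variance of the models, and the residents have total weight $1/2$. Thus

$$
\|w\|^2-\|\bar w\|^2\ge\tfrac12\mathbb E_i\Big[\tfrac12\operatorname{dist}^2(y_i,R_iZ_{L+1})+\|y_i-\bar w\|^2\Big]\ge\tfrac16\mathbb E_i\operatorname{dist}^2(\bar w,R_iZ_{L+1}).
$$

The matrix $\mathbb E_i[R_iq_Lq_L^\top R_i^\top]$ is diagonal in our basis. Its $a_0$ entry is $\prod_{k=0}^L\cos^2\varphi_k\le\cos^2(1/4)<0.94$, and its other entries are at most $1/2$. Hence $\|w\|^2\ge1.01\|\bar w\|^2$. This proves $W^*=\{0\}$ and $g_0\ge1/250$.

*2) Reduction of the mobile run.* Number the phases $j=1,\dots,j_*$, and put $x_0=\rho a_0$. Every $R_i$ fixes $x_0$. By induction, after phase $j<j_*$, resident $i$ and the commuter at its server both hold $R_ix_j$, where

$$
x_j=\tfrac12(y_j+S_jx_{j-1}). \tag{16}
$$

Here $y_j$ is the result of training on $\psi$ from $x_{j-1}$ throughout phase $j$. The matrix $S_j$ is $e^{\theta_kJ_k}$ in an outward phase of stage $k$, is $e^{-\theta_kJ_k}$ in a return phase of stage $k$, and is $I$ otherwise.

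Define $x_{j_*}$ by (16) as well. Since $\mathbb E_iR_i=a_0a_0^\top$, the cloud model is $\rho'a_0$ with $\rho'=\langle a_0,x_{j_*}\rangle$.

In this appendix, let

$$
D_j=\|x_{j-1}\|^2-\|x_j\|^2=\tfrac12\big(\|x_{j-1}\|^2-\|y_j\|^2\big)+\tfrac14\|y_j-S_jx_{j-1}\|^2.
$$

Both terms are nonnegative, so all iterates have norm at most $\rho\le1$. In particular $|\rho'|\le\rho$, and

$$
D:=\sum_jD_j\le\rho^2-\rho'^2\le2(\rho-\rho'). \tag{17}
$$

Let $\lambda_j$ be $\nu$ times the length of phase $j$. Outside the parking phase, $1\le\lambda_j\le2$. There, (14), (15) and the formula for $D_j$ give

$$
\psi(y_j)\le2D_j,\qquad\|x_{j-1}-y_j\|\le2\sqrt{D_j},\qquad\|(S_j-I)y_j\|\le4\sqrt{D_j}. \tag{18}
$$

*3) A reference path.* Define unit vectors $p_j$, starting from $p_0=q_0$. An outward phase of stage $k$ turns $p$ through the angle $\omega_k$ along the arc from $q_{k-1}$ to $q_k$. A return phase turns it back through the same angle. Other phases leave it fixed. Thus $p_j=q_L$ during parking, and $p_{j_*}=q_0$.

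With $\xi_j=p_{j-1}-\frac12(I+S_j^\top)p_j$, equation (16) gives

$$
\langle p_{j-1},x_{j-1}\rangle-\langle p_j,x_j\rangle=\tfrac12\langle p_j,x_{j-1}-y_j\rangle+\langle\xi_j,x_{j-1}\rangle. \tag{19}
$$

Apply (14) with $z=8p_j$, and use $\psi(8p_j)\le64H(p_j)$. In every phase,

$$
\tfrac12\langle p_j,x_{j-1}-y_j\rangle\le D_j/16+2\lambda_jH(p_j). \tag{20}
$$

The vector $\xi_j$ vanishes outside the driving phases.

**Lemma 4.** In a driving phase of stage $k$, $\langle\xi_j,x_{j-1}\rangle\le3D_j/16+89s_k^2$.

*Proof.* Let $P_k$ be the orthogonal projection onto $Z_k$, and let $\Omega_k=b_kq_{k-1}^\top-q_{k-1}b_k^\top$. The definitions give

$$
P_ka_k=\sin\varphi_{k-1}\langle a_k,b_{k-1}\rangle q_{k-1},\qquad P_ka_k'=\langle a_k',b_k\rangle b_k.
$$

Hence $P_kJ_kP_k=c_k\sin\varphi_{k-1}\,\Omega_k$. By the choice of $\omega_k$,

$$
\tfrac12\sin\theta_k\,P_kJ_kP_k=\sin\omega_k\,\Omega_k. \tag{21}
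$$

Write $p=p_j\in Z_k$ and $S=S_j=e^{\pm\theta_kJ_k}$. Then

$$
p_{j-1}=\cos\omega_k\,p\mp\sin\omega_k\,\Omega_kp,\qquad
\tfrac12(I+S^\top)=I\mp\tfrac12\sin\theta_k\,J_k-\tfrac14(S-I)^\top(S-I).
$$

By (21), the first-order terms inside $Z_k$ cancel, leaving

$$
\xi_j=(\cos\omega_k-1)p\pm\tfrac12\sin\theta_k\,(I-P_k)J_kp+\tfrac14(S-I)^\top(S-I)p.
$$

On the arc, $\|J_kp\|\le\varphi_{k-1}+\varphi_k\le2\varphi_k$, and so $\|(S-I)p\|\le2s_k$. Together with $\omega_k\le s_k$, this yields

$$
\langle\xi_j,y_j\rangle\le\tfrac12s_k^2+s_k\operatorname{dist}(y_j,Z_k)+\tfrac12s_k\|(S-I)y_j\|.
$$

By (4) and (18), the second term is at most $\psi(y_j)/32+8s_k^2\le D_j/16+8s_k^2$. The third is at most $2s_k\sqrt{D_j}\le D_j/16+16s_k^2$.

Finally, $\|\xi_j\|\le\|p_{j-1}-p\|+\frac12\|(S-I)p\|\le2s_k$. Therefore

$$
\langle\xi_j,x_{j-1}-y_j\rangle\le4s_k\sqrt{D_j}\le D_j/16+64s_k^2.
$$

Adding these bounds proves the lemma. ∎

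*4) Summation.* Summing (19), with (20) and Lemma 4, gives

$$
\rho\cos\varphi_0-\langle q_0,x_{j_*}\rangle\le D/4+\Sigma,\qquad\Sigma=2\sum_j\lambda_jH(p_j)+178\sum_kt_ks_k^2. \tag{22}
$$

Every $p_j$ lies in $Z_1$, and parking contributes nothing because $H(q_L)=0$. Fix $2\le k\le L+1$. We have $p_j\in Z_k$ except possibly in the start phase, the end phase, and the driving phases of stages below $k$. By (2), there are at most $6t_{k-1}$ such phases. In each of them,

$$
\operatorname{dist}(p_j,Z_k)\le\|p_j-q_{k-1}\|\le\varphi_1+\dots+\varphi_{k-1}\le2r_{k-1}.
$$

Using (3), we obtain

$$
\Sigma\lesssim\sum_{k=2}^Lt_{k-1}s_kr_{k-1}+\frac{t_L}{\tau_e}+\sum_{k=1}^Lt_ks_k^2\lesssim\mathcal E.
$$

It remains to pass from $q_0$ to $a_0$. The vector $a_0-\cos\varphi_0\,q_0$ is orthogonal to $Z_1$ and has norm $\sin\varphi_0$. In the end phase, (4) and (18) give

$$
\operatorname{dist}(x_{j_*},Z_1)\le\sqrt{\psi(y_{j_*})}+\tfrac12\|x_{j_*-1}-y_{j_*}\|\le3\sqrt D.
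$$

Hence

$$
\rho'\ge\langle q_0,x_{j_*}\rangle-\tfrac12\varphi_0^2-3\varphi_0\sqrt D\ge\langle q_0,x_{j_*}\rangle-D/8-\tfrac{37}2\varphi_0^2.
$$

Combining this with (22) and (17),

$$
\rho-\rho'\le\tfrac38D+\Sigma+19r_0^2\le\tfrac34(\rho-\rho')+\Sigma+19r_0^2.
$$

Thus $\rho-\rho'\le4\Sigma+76r_0^2\lesssim\mathcal E$. ∎
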